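# Recycling Rejected Drafts in Block-Verified Speculative Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative diffusions evaluate the target model along a whole draft, keep a prefix, and discard the rest. We ask whether, under block verification, the discarded part can serve as the next draft. The obstacle is that block verification reads the entire draft, so the rejected noise is no longer Gaussian. We compute its law and remove the bias with one scalar map per step. At the first rejected step, this gives a deterministic residual for block verification that extends the reflection coupling. At later steps, it gives the *Recycling Drafter*, which is exact and makes one parallel model call per round. We bound its number of calls for drifts that are Lipschitz up to a bounded, possibly discontinuous, error. When these two constants are bounded and the drift has size polynomial in the dimension $d$, it needs $O(\log d/\log\log d)$ calls with a full window, for any number of denoising steps. On the same class, every self-speculative drafter that draws fresh noise for each verification pass can be forced to make $\Omega(\sqrt d)$ calls.

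## 1 Introduction

Sampling from a diffusion model takes many sequential network evaluations. Speculative sampling (Leviathan et al., 2023) shortens this sequence without changing the output law: a cheap draft is checked in one parallel call, a prefix is kept, and the next state is corrected. De Bortoli et al. (2025) and Hu et al. (2025) brought the method to diffusions, testing one step at a time and correcting by a reflection.

Soen et al. (2026) adapted the block verification of Sun et al. (2025) to this setting. They exclude deterministic corrections that are invertible with constant Jacobian, and so resample the rejected state. They also analyze the Free Drafter, which reuses one evaluation from the previous verification pass.

That pass has also evaluated the model at every other rejected state. Can all of these evaluations be reused? They are informative only if the next draft stays close to the rejected one, and fresh noise moves it by order $\sqrt{dt}$ in time $t$. The noise must therefore be reused too. Under block verification, however, the position of the rejection depends on all of that noise.

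Our contributions are the following.

- *Law of the rejected tail.* Given the position of the rejection, each later noise vector is biased in one known direction, with an explicit density (Proposition 1).
- *A deterministic residual.* Block verification admits a correction that changes one coordinate and generalizes the reflection coupling (Proposition 2).
- *The Recycling Drafter.* The whole rejected tail can be reused exactly (Proposition 3). The size of the required repair does not depend on the dimension, which yields our main bound (Proposition 4).
- *Separations.* Recycling and block verification are both needed (Table 1). Recycling also beats running Picard iterations afresh after each rejection (Proposition 5).

**Table 1.** Worst-case expected parallel calls for $K$ steps, with $d=2000K^2$, a full window, $\Lambda,\mathcal E\le1$ and $S=O(d)$. These parameters are defined in Section 3.3.

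| Noise of the next draft | Verification | Calls |
|---|---|---|
| Fresh (Frozen, Free, or any other self-speculative drafter) | Sample or block | $\ge K/3$ |
| Recycled | Sample | $\Omega(\sqrt K)$ |
| Recycled and repaired | Block | $O(\log K/\log\log K)$ |

**Notation.** The standard normal density and CDF are $\phi$ and $\Phi$. We write $x_+=\max\{x,0\}$, $y_{i:j}=(y_i,\dots,y_j)$ and $\|X\|_2=(\mathbb EX^2)^{1/2}$. Draft states carry a hat, and the draft size is $\gamma\in\{1,\dots,K\}$. The constants $c,C>0$ are universal.

## 2 Speculative Diffusions

**Diffusion models.** The target is the chain

$$Y_j=Y_{j-1}+\delta_jb_j(Y_{j-1})+\sqrt{\delta_j}\,\xi_j,\qquad j=1,\dots,K,\tag{1}$$

with measurable drifts $b_j$ and independent standard Gaussians $\xi_j\in\mathbb R^d$. Any sampler with isotropic Gaussian transitions has this form, with $\delta_j>0$ the noise variance. In the stochastic localization coordinates of Hu et al. (2025), $b_j$ is the denoiser.

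**Drafter and target models.** A round starts at an index $k<K$ and drafts up to $n=\min\{k+\gamma,K\}$:

$$\hat Y_k=Y_k,\qquad \hat Y_j=\hat Y_{j-1}+\delta_j\beta_j+\sqrt{\delta_j}\,Z_j.\tag{2}$$

We call the draft *admissible* if there is a $\sigma$-field $\mathcal H$ such that:

- $k$ and $Y_{0:k}$ are $\mathcal H$-measurable;
- given $\mathcal H$, the $Z_{k+1:n}$ are independent standard Gaussians;
- $\beta_j$ is $\mathcal F_{j-1}$-measurable, where $\mathcal F_j=\mathcal H\vee\sigma(Z_{k+1:j})$.

The field $\mathcal H$ need not contain everything the sampler has computed.

One parallel call returns $g_j=b_j(\hat Y_{j-1})$ for $k<j\le\min\{n+1,K\}$. Write

$$\Delta_j=\sqrt{\delta_j}(\beta_j-g_j)=a_je_j,\qquad a_j=\|\Delta_j\|,\qquad u_j=e_j^\top Z_j,$$

where $e_j$ is a fixed unit vector if $a_j=0$. The target-to-draft likelihood ratio at step $j$ is $\ell_j=\exp(-a_ju_j-a_j^2/2)$.

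**Speculative sampling.** Verification selects $\tau\in\{k+1,\dots,n+1\}$ and keeps the draft before $\tau$. *Sample verification* passes step $j$ with probability $\min\{1,\ell_j\}$, and $\tau$ is the first failure.

*Block verification* sets $\alpha_k=1$, $\alpha_j=\min\{1,\alpha_{j-1}\ell_j\}$, and

$$v_j=\int\big(\alpha_{j-1}\phi(u+a_j)-\phi(u)\big)_+du,\qquad w_j=v_j+1-\alpha_{j-1}.$$

Let $h_{j-1}=v_j/w_j$ for $k<j\le n$, with $0/0=1$, and let $h_n=\alpha_n$. Note that $h_k=1$. Independent coins $c_j\sim\mathrm{Bernoulli}(h_j)$ determine $\tau=1+\max\{j:c_j=1\}$.

If $\tau\le n$, the state $Y_\tau$ is drawn from the *block residual* $(\alpha_{\tau-1}q_\tau-p_\tau)_+/v_\tau$, where $p_j$ and $q_j$ are the draft and target transition densities. If $\tau=n+1\le K$, it is drawn from the target.

## 3 Deterministic Residuals and Recycling

All proofs are in the appendix.

### 3.1 The Law of the Rejected Tail

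Define the probability density

$$f_j(u)=\big(\phi(u)-\alpha_{j-1}\phi(u+a_j)\big)_+/w_j,$$

with $f_j=\phi$ if $a_j=0$. It uses the negative part of the signed density whose positive part is the residual.

**Proposition 1.** *For an admissible draft and $k<j\le n$, block verification satisfies*

$$\mathbb P(\tau=j\mid\mathcal F_n)=v_j\prod_{i=j}^n\frac{f_i(u_i)}{\phi(u_i)},\qquad \mathbb P(\tau>j\mid\mathcal F_j)=\alpha_j.\tag{3}$$

*For $j\le i\le n$, conditionally on $\tau=j$ and $\mathcal F_{i-1}$, the coordinate $u_i$ has density $f_i$, and $Z_i-u_ie_i$ is an independent standard Gaussian on $e_i^\perp$.*

The second identity in (3) is due to Sun et al. (2025). The first shows that conditioning on $\tau$ biases the tail one step at a time, through quantities the verifier has already computed.

### 3.2 Repairing the Noise

Let $F_j$ be the CDF of $f_j$. For $a_j>0$, put $u_j^*=\log(\alpha_{j-1})/a_j-a_j/2$. Then

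$$1-F_j(u)=\frac{\Phi(-u)-\alpha_{j-1}\Phi(-u-a_j)}{w_j},\qquad u\ge u_j^*.$$

We also use the scalar residual of Soen et al. (2026). It has density $(\alpha_{j-1}\phi(x)-\phi(x-a_j))_+/v_j$ and CDF

$$\Psi_j(x)=\frac{\alpha_{j-1}\Phi(x)-\Phi(x-a_j)}{v_j},\qquad x\le u_j^*+a_j.$$

When $\tau\le n$, define the *repair* for $\tau\le i\le n$ by

$$u_i'=\begin{cases}\Psi_i^{-1}\big(1-F_i(u_i)\big),&i=\tau,\\ \Phi^{-1}\big(F_i(u_i)\big),&i>\tau,\end{cases}\qquad Z_i'=Z_i+(u_i'-u_i)e_i.\tag{4}$$

These maps run in parallel and use no model evaluations or new randomness.

**Proposition 2.** *On $\{\tau=j\}$ with $j\le n$, the following hold.*

1. *Given $\mathcal F_{j-1}$, the state $Y_j=\hat Y_{j-1}+\delta_jg_j+\sqrt{\delta_j}Z_j'$ follows the block residual. If $\alpha_{j-1}=1$, then $Z_j'=(I-2e_je_j^\top)Z_j$.*
2. *Given $\mathcal F_j$, the vectors $Z'_{j+1:n}$ are independent standard Gaussians.*
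3. *For $j<i\le n$, the old noise $Z_i$ is determined by $\mathcal F_j$ and $Z'_{j+1:i}$.*
4. *For $j\le i\le n$, the number $s_i=a_i+u_i-u_i'$ is nonnegative.*

Part 1 gives a deterministic residual for block verification. The impossibility result of Soen et al. (2026) concerns maps with constant Jacobian, which we do not require.

### 3.3 The Recycling Drafter

> **Algorithm 1: Block verification with the Recycling Drafter**
>
> Sample $Y_0$. Set $k=0$ and all $\beta_j=0$. Draw each $Z_j\sim\mathcal N(0,I)$ once, when first needed. While $k<K$:
>
> 1. Form the draft (2) and compute the $g_j$ in one parallel call.
> 2. Obtain $\tau$ by block verification. Set $Y_j=\hat Y_j$ for $k<j<\tau$. Stop if $\tau>K$.
> 3. If $\tau\le n$, overwrite $Z_{\tau:n}$ by its repair (4).
> 4. Set $Y_\tau=Y_{\tau-1}+\delta_\tau g_\tau+\sqrt{\delta_\tau}Z_\tau$.
> 5. Set $\beta_j=g_{\min\{j,n+1\}}$ for $\tau<j\le K$, and set $k=\tau$.

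Each call thus verifies a prefix and performs one Picard update on the rest.

**Proposition 3.** *For any measurable drifts, every draft of Algorithm 1 is admissible, and its output $Y_{0:K}$ has exactly the law (1).*

The repair after $\tau$ cannot be skipped. Take $K=\gamma=2$ and a constant nonzero drift. On $\{\tau=1\}$ the second round always accepts, and the unrepaired $Z_2$ has positive mean along $e_2$. This biases the second increment.

To bound the number $R$ of parallel calls, assume that

$$\|b_j(x)-b_j(y)\|\le L_j\|x-y\|+M_j\quad\text{for all }x,y,\qquad L_1\ge\dots\ge L_K.\tag{5}$$

This allows discontinuous drifts. For example, the exact denoiser of log-concave data is $(1/t)$-Lipschitz at localization time $t$, and a uniform network error $\varepsilon_j$ adds $M_j=2\varepsilon_j$. Put

$$\Lambda=\sum_j\delta_jL_j,\qquad \mathcal E=\sum_j\delta_jM_j^2.$$

If $\gamma<K$, assume also that $\|b_j\|\le B$, as holds for a clipped denoiser, and put $S=2+4B^2\sum_j\delta_j$. If $\gamma=K$, put $S=2+\sum_j\delta_j\mathbb E\|g_j\|^2$, computed along the first, driftless, draft.

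**Proposition 4.** *Under these assumptions, for every $0<\kappa\le2^{-8}$,*

$$\mathbb ER\le5+\frac{8}{\log(1/\kappa)}\left(\frac\Lambda\kappa+\frac{\mathcal E}{\kappa^2}+\frac K\gamma\log\frac S{\kappa^2}\right).$$

*In particular,*

$$\mathbb ER=O\!\left(\Lambda+\mathcal E+\frac K\gamma\log S\right).$$

The algorithm is given none of $\kappa$, $L_j$ or $M_j$. Suppose that $\Lambda,\mathcal E=O(1)$ and $S\le d^{O(1)}$.

- With $\gamma=K$, taking $\kappa\asymp(\log d)^{-1/2}$ gives $O(\log d/\log\log d)$ calls for every $K$.
- With $K/\gamma\ge d^\epsilon$ for a fixed $\epsilon>0$, taking $\kappa\asymp(K/\gamma)^{-1/2}$ gives $O(K/\gamma)$ calls. This is optimal up to a constant, because a round advances at most $\gamma+1$ steps.

The dimension drops out because of part 4 of Proposition 2. The corrections point in different directions of $\mathbb R^d$, but their coefficients all have the same sign. The length added by the repair is therefore a difference of two *scalar* random walks.

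## 4 Related Work

**Accelerating diffusions.** Sliding-window Picard iteration for diffusions is due to Shih et al. (2023). For Lipschitz scores, Chen et al. (2024) obtain polylogarithmically many rounds, and Zhou and Sugiyama (2025) obtain $\tilde O(\log(d/\varepsilon^2))$. These samplers are approximate. When $\mathcal E=0$, our dependence on $\Lambda$ and $S$ is the familiar Picard rate. Proposition 4 shows that this rate survives block verification in every round, and that discontinuities add only $O(\mathcal E)$ calls. Kou and Wang (2026) study lower bounds for general parallel diffusion samplers.

**Speculative decoding for diffusions.** With exact scores, step size $\delta$ and data covariance of trace at most $\beta d$, Hu et al. (2025) prove an $O(K^{2/3}(\beta d\delta)^{1/3})$ bound for the Frozen Drafter. Soen et al. (2026) adapt it to block verification. Anari et al. (2025) reach $\tilde O(\sqrt d)$ rounds by recursive rejection sampling. These results do not assume (5), so their hypotheses are incomparable with ours. De Bortoli et al. (2025) outline both the Free Drafter and the use of Picard iterations to build a draft. Bullo et al. (2026) spend the parallel budget on draft trees.

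**Reusing rejected drafts.** Speculative Jacobi decoding (Teng et al., 2025) is the closest earlier idea. It builds the next draft from the last pass, but verifies token by token, so the bias of Proposition 1 does not arise. Lin et al. (2026) feed rejected trajectories to a learned drafter as side information.

Our repair is a triangular transform in the sense of Rosenblatt (1952). Proposition 1 is analogous to the path decompositions of Williams (1974), where the process after a last exit time is a conditioned version of the original.

## 5 Comparison with Other Samplers

We compare Algorithm 1 with three alternatives. Each accesses the drift only through evaluations. In (a) and (b), each round also gets one free evaluation at the current state, as the Frozen Drafter requires, and may use any residual sampler.

**Proposition 5.** *Let $K\ge2$, $\delta_j=1/K$, $Y_0=0$, $\gamma=K$ and $d\ge2000K^2$. All drifts below have $S=O(d)$.*

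*(a) **Fresh noise.** Suppose each round draws fresh noise and makes one pass of sample or block verification. Let $\beta_j$ be any function of earlier rounds and of $Z_{k+1:j-1}$. Then, for the exact denoiser of some Gaussian data distribution, with $\Lambda\le1$ and $\mathcal E=0$, we have $\mathbb ER\ge K/3$.*

*(b) **Restarted Picard drafts.** Suppose each round chooses $m\ge1$ and a constant draft drift from the past, then draws fresh noise. It applies $m-1$ updates $\beta_j\leftarrow b_j(\hat Y_{j-1})$ and then block verification, at a cost of $m$ calls. For every $1\le\mathcal E\le K$, some drift with $\Lambda=1$ forces*

$$\mathbb ER\ge c\min\{K,\ \mathcal E\log d/\log K\}.$$

*(c) **Sample verification.** Run Algorithm 1 with sample verification and the reflection residual, leaving the later noise unchanged. Some drift with $\Lambda=0$ and $\mathcal E=1$ forces $\mathbb ER\ge c\sqrt K$.*

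Taking $d=2000K^2$ in (a) gives the $\Omega(\sqrt d)$ bound. Taking $\mathcal E=\log d$ and $K=\lceil\log^2d\rceil$ in (b) gives $\Omega(\log^2d/\log\log d)$ calls, against $O(\log d)$ for Algorithm 1. On the drift in (c), Algorithm 1 needs $O(1)$ calls.

No sampler can improve the terms $\Lambda$ and $\mathcal E$ in general, apart from a logarithm in the second.

**Proposition 6.** *Let $N,K\ge1$ and $d=\lceil8\log(4NK)\rceil$. Consider any algorithm making fewer than $K$ parallel calls of at most $N$ evaluations each. There is a chain (1) for which its output is at total variation distance at least $1/2$ from $Y_K$. This chain satisfies (5) both with $(\Lambda,\mathcal E)=(7K,0)$ and with $(\Lambda,\mathcal E)=(0,CKd)$, and has $S=O(Kd)$.*

## 6 Discussion

All valid residuals give the same output law and the same acceptance probability within a round. They differ in how much of the rejected draft they preserve. Preserving the entire tail can reduce the number of rounds exponentially.

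Our results are theoretical. The constants are not optimized, scalar CDFs are assumed to be inverted exactly, and we have not measured wall-clock time. The speed guarantee needs (5) at all points, although exactness does not. Whether a condition along typical target trajectories is enough remains open.

## Appendix A: The Rejected Tail and Exactness

**Proof of Proposition 1.** Put $\rho_j=f_j(u_j)/\phi(u_j)$. Given $\mathcal F_{j-1}$, the quantities $e_j,f_j,v_j,w_j$ are fixed and $u_j$ is standard normal. Hence $\mathbb E[\rho_j\mid\mathcal F_{j-1}]=1$. The definitions give

$$w_j\rho_j=1-\alpha_j,\qquad h_{j-1}w_j=v_j,\qquad(1-h_{j-1})w_j=1-\alpha_{j-1}.$$

These also hold when $w_j=0$, since then $a_j=v_j=0$ and $\alpha_{j-1}=\alpha_j=1$. Backward induction from $1-h_n=w_n\rho_n$ yields

$$\mathbb P(\tau\le j\mid\mathcal F_n)=\prod_{i=j}^n(1-h_i)=(1-\alpha_j)\prod_{i=j+1}^n\rho_i=w_j\prod_{i=j}^n\rho_i.$$

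Multiplying by $h_{j-1}$ gives the first identity in (3). Conditioning on $\mathcal F_j$ gives the second.

For $i\ge j$, it follows that $\mathbb P(\tau=j\mid\mathcal F_i)=v_j\rho_j\cdots\rho_i$. Every factor except $\rho_i$ is $\mathcal F_{i-1}$-measurable. By Bayes' rule, given $\tau=j$ and $\mathcal F_{i-1}$, the vector $Z_i$ has density $\rho_i$ relative to the standard Gaussian. This density depends on $Z_i$ only through $u_i$, which proves the last claim. ∎

**Proof of Proposition 2.** We have $\mathbb P(\tau=j\mid\mathcal F_{j-1})=v_j$. Thus $v_j>0$ and $a_j>0$ almost surely on $\{\tau=j\}$. By Proposition 1, given $\tau=j$ and $\mathcal F_{i-1}$, the variable $F_i(u_i)$ is uniform and independent of the orthogonal part of $Z_i$.

*Part 1.* The variable $u_j'$ has CDF $\Psi_j$. In the coordinates $y=\hat Y_{j-1}+\delta_jg_j+\sqrt{\delta_j}(xe_j+z)$, with $z\perp e_j$, the block residual is proportional to

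$$\big(\alpha_{j-1}\phi(x)-\phi(x-a_j)\big)_+e^{-\|z\|^2/2}.$$

This is the law just obtained. If $\alpha_{j-1}=1$, then $1-F_j(u)=\Psi_j(-u)$, so $u_j'=-u_j$.

*Part 2.* For $i>j$, the vector $Z_i'$ is standard Gaussian given $\tau=j$ and $\mathcal F_{i-1}$. This conditioning determines $Z'_{j+1:i-1}$.

*Part 3.* Use induction on $i$. Once $Z_{k+1:i-1}$ is known, so are $e_i$ and $F_i$. Since $F_i$ is strictly increasing on its support, $u_i=F_i^{-1}(\Phi(e_i^\top Z_i'))$. This recovers $Z_i$.

*Part 4.* For $i=j$, the supports give $u_j'\le u_j^*+a_j\le u_j+a_j$. For $i>j$, the ratio $f_i/\phi$ is nondecreasing. Hence $F_i\le\Phi$ and $u_i'\le u_i$. ∎

**Proof of Proposition 3.** The first draft is admissible with $\mathcal H=\sigma(Y_0)$. After an admissible round with $\tau<K$, take $\mathcal H'=\mathcal H\vee\sigma(\tau,Z_{k+1:\tau})$, using the unrepaired noise. This field determines $Y_{0:\tau}$.

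By part 2 of Proposition 2, the repaired noise after $\tau$ and the fresh noise after $\max\{n,\tau\}$ are independent standard Gaussians given $\mathcal H'$. By part 3, each new drift $g_{\min\{j,n+1\}}$ is determined by $\mathcal H'$ and the new noise before index $j$. So the next draft is admissible.

For exactness, fix a bounded measurable function $G$ of the path. Let $Q_j(y_{0:j})$ be its expectation when $y_{0:j}$ is continued by (1), and set $\hat Y_{0:k}=Y_{0:k}$. Integrate $Q_j$ against

$$\alpha_{j-1}q_j=\min\{p_j,\alpha_{j-1}q_j\}+(\alpha_{j-1}q_j-p_j)_+.$$

By part 1 of Proposition 2 and $\mathbb P(\tau=j\mid\mathcal F_{j-1})=v_j$, this gives

$$\alpha_{j-1}Q_{j-1}(\hat Y_{0:j-1})=\mathbb E\big[\alpha_jQ_j(\hat Y_{0:j})+\mathbf 1_{\{\tau=j\}}Q_j(Y_{0:j})\mid\mathcal F_{j-1}\big].$$

Take expectations and sum over $k<j\le n$. The remaining term $\mathbb E[\alpha_nQ_n(\hat Y_{0:n})]$ accounts for $\tau=n+1$, where any extra state is drawn from the target. Hence

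$$\mathbb EQ_k(Y_{0:k})=\mathbb EQ_{k'}(Y_{0:k'}),\qquad k'=\min\{\tau,K\}.$$

The algorithm ends within $K$ rounds, so $\mathbb EG(Y_{0:K})=\mathbb EQ_0(Y_0)$. ∎

## Appendix B: Complexity of the Recycling Drafter

We use an exponentially weighted norm, following Bielecki (1956), together with a potential for the verified position. Define

$$\lambda_j=\frac{\delta_jL_j}\kappa+\frac{\delta_jM_j^2}{\kappa^2}+\frac1\gamma\log\frac S{\kappa^2},\qquad\theta_j=\sum_{i\le j}\lambda_i,\qquad\bar\theta_j=\frac{\theta_{j-1}+\theta_j}2.$$

By convexity, for every real $x$,

$$\lambda_je^{x\bar\theta_j}\le\int_{\theta_{j-1}}^{\theta_j}e^{xs}\,ds.\tag{6}$$

For a round starting at $k$, put

$$A=e^{-\theta_k/2},\qquad D^2=\sum_{j=k+1}^ne^{-\bar\theta_j}a_j^2.$$

Set $A=D=0$ once the algorithm has finished. Primes denote the next round. If $n<K$, then $n=k+\gamma$, and so

$$Se^{-\theta_n}\le\kappa^2A^2.\tag{7}$$

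**Lemma 7.** $\|A'\|_2^2\le3\|A\|_2\|D\|_2+\kappa^2\|A\|_2^2$.

*Proof.* Condition on $\mathcal H$. Let $X_j=\sum_{i=k+1}^ja_iu_i$ and $V_j=\sum_{i=k+1}^ja_i^2$. Unrolling the recursion for $\alpha_j$ gives

$$-\log\alpha_j\le\max_{k\le i\le j}(X_j-X_i)+V_j/2.$$

Since $1-e^{-x-y}\le x+\sqrt y$ for $x,y\ge0$,

$$1-\alpha_j\le X_j+\max_{k\le i\le j}(-X_i)+\sqrt{V_j/2}.$$

The process $X$ is a centered martingale with $\mathbb EX_j^2=\mathbb EV_j$. By (3) and Doob's inequality, $\mathbb P(\tau\le j)\le3\sqrt{\mathbb EV_j}$. Therefore

$$\begin{aligned}
\mathbb E[e^{-\theta_\tau};\tau\le n]&=\int_{\theta_k}^\infty e^{-s}\,\mathbb P(\tau\le n,\ \theta_\tau\le s)\,ds\\
&\le3\int_{\theta_k}^\infty e^{-s}\Big(\sum_{k<j\le n:\ \theta_j\le s}\mathbb Ea_j^2\Big)^{1/2}ds\le3A\sqrt{\mathbb ED^2}.
\end{aligned}$$

The last step uses Cauchy–Schwarz and $\theta_j\ge\bar\theta_j$. On $\{\tau=n+1\}$, either $A'=0$ or (7) gives $A'^2\le\kappa^2A^2$. Average over $\mathcal H$ and apply Cauchy–Schwarz again. ∎

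**Lemma 8.** *For $k\le j\le n$, let $W_j=\mathbf 1_{\{\tau\le j\}}\sum_{i=\tau}^j\sqrt{\lambda_i}(u_i-u_i')$. Then $\mathbb E[W_j^2\mid\mathcal H]\le16(\theta_j-\theta_k)$.*

*Proof.* Condition on $\mathcal H$, put $t=\theta_j-\theta_k$, and split $W_j$ into three parts.

Before conditioning on $\tau$, the $u_i$ are independent standard normals. Their contribution is at most $\max_{k<l\le j}|\sum_{i=l}^j\sqrt{\lambda_i}u_i|$ in absolute value. By Doob's inequality in reverse order, its $L^2$ norm is at most $2\sqrt t$.

Given $\tau$, the $u_i'$ with $i>\tau$ are independent standard normals. Their contribution has norm at most $\sqrt t$.

The remaining term satisfies

$$\mathbb E[\lambda_\tau u_\tau'^2;\tau\le j]=\sum_{i=k+1}^j\lambda_i\,\mathbb E\int x^2\big(\alpha_{i-1}\phi(x)-\phi(x-a_i)\big)_+dx\le t.$$

The three norms sum to at most $4\sqrt t$. ∎

**Lemma 9.** $\|D'\|_2\le2\kappa\|D\|_2+6\kappa\|A\|_2$.

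*Proof.* For $\tau\le j\le n$, subtracting the two drafts gives

$$\hat Y_j'-\hat Y_j=-\sum_{i=\tau}^j\sqrt{\delta_i}\,s_ie_i.$$

Because $s_i\ge0$, this has length at most $\sum_{i=\tau}^j\sqrt{\delta_i}s_i$. Monotonicity of $L$ gives $\sqrt{\delta_i\delta_j}L_j\le\kappa\sqrt{\lambda_i\lambda_j}$ for $i<j$. Also, $\sqrt{\delta_j}M_j\le\kappa\sqrt{\lambda_j}$. For $\tau<j\le n$, assumption (5) now yields

$$\begin{aligned}
a_j'=\sqrt{\delta_j}\,\|b_j(\hat Y_{j-1})-b_j(\hat Y_{j-1}')\|&\le\kappa\sqrt{\lambda_j}\Big(\sum_{i=\tau}^{j-1}\sqrt{\lambda_i}s_i+1\Big)\\
&\le\kappa\sqrt{\lambda_j}\Big(\sum_{i=k+1}^{j-1}\sqrt{\lambda_i}a_i+|W_{j-1}|+1\Big).
\end{aligned}$$

We bound the three terms in the weighted norm, with all indices in $(k,n]$. By (6),

$$\sum_{i<j}\lambda_ie^{\bar\theta_i/2}\le2e^{\bar\theta_j/2},\qquad\sum_{j>i}\lambda_je^{-\bar\theta_j/2}\le2e^{-\bar\theta_i/2}.$$

For the first term, Cauchy–Schwarz therefore gives

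$$\sum_j\lambda_je^{-\bar\theta_j}\Big(\sum_{i<j}\sqrt{\lambda_i}a_i\Big)^2\le2\sum_j\lambda_je^{-\bar\theta_j/2}\sum_{i<j}e^{-\bar\theta_i/2}a_i^2\le4D^2.$$

For the second, Lemma 8 and (6) give

$$\sum_j\lambda_je^{-\bar\theta_j}\,\mathbb E[W_{j-1}^2\mid\mathcal H]\le16\int_{\theta_k}^\infty e^{-s}(s-\theta_k)\,ds=16A^2.$$

For the third, $\sum_j\lambda_je^{-\bar\theta_j}\le A^2$.

Indices $j>n$ occur in the next window only if $n<K$. For them $a_j'\le2B\sqrt{\delta_j}$, so by (7) they add at most $\kappa^2A^2$ to $D'^2$. Minkowski's inequality gives $\|D'\|_2\le2\kappa\|D\|_2+(4+1+1)\kappa\|A\|_2$. ∎

**Proof of Proposition 4.** Let $\eta=(32\kappa)^{1/3}\le1/2$. If $\|A\|_2\le x$ and $\|D\|_2\le\eta^2x/4$, then Lemmas 7 and 9 give

$$\|A'\|_2^2\le(3\eta^2/4+\kappa^2)x^2\le(\eta x)^2,\qquad\|D'\|_2\le8\kappa x=\eta^2(\eta x)/4.$$

Thus the same bounds hold in the next round with $\eta x$ in place of $x$. In the first round $A=1$ and $\|D\|_2^2\le S$, so we may start from $x=4\sqrt S/\eta^2$.

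While the algorithm is running, $A^2\ge e^{-\theta_K}$. Also, $16S\le e^{\theta_K}$. Markov's inequality gives

$$\mathbb P(R>r)\le e^{2\theta_K}\eta^{2r-4}.$$

Summing over $r\ge0$, with each term capped at one, yields $\mathbb ER\le5+\theta_K/\log(1/\eta)$. Finally, $\log(1/\eta)\ge\frac18\log(1/\kappa)$ because $\kappa\le2^{-8}$. ∎

## Appendix C: Limits of Other Samplers

Call a round *$m$-stale* if $a_j^2\ge50$ for all $k+m<j\le n$.

**Lemma 10.** *For an admissible draft and either verification rule,*

$$\mathbb P(\tau>j,\ V_j\ge x\mid\mathcal H)\le e^{-x/8},\qquad\mathbb E[\tau-k;\ m\text{-stale}\mid\mathcal H]\le m+1.01.$$

*Proof.* Both rules satisfy

$$\mathbb P(\tau>j\mid\mathcal F_j)\le\min\Big\{1,\prod_{i=k+1}^j\ell_i\Big\}\le\prod_{i=k+1}^j\sqrt{\ell_i}=e^{-V_j/8}\,e^{-X_j/2-V_j/8}.$$

The last factor has conditional mean one given $\mathcal H$, which proves the first bound. Summing tail probabilities bounds the second expression by $m+1+\sum_{i\ge1}e^{-50i/8}$. ∎

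**Proof of Proposition 5(a).** Let $\Pi$ be a uniformly random orthogonal projection of rank $\lfloor d/2\rfloor$. For data $\mathcal N(0,\Pi)$, the denoiser is $b_j(y)=\Pi y/(1+(j-1)/K)$. Thus $\Lambda\le1$ and $S\le2+d$.

Condition on everything seen before a round draws its noise. Let $U$ be the span of all queries and answers so far. Then $\dim U\le2K(K+1)\le d/500$, and $\Pi U\subseteq U$. Conjugating $\Pi$ by an orthogonal map that fixes $U$ pointwise preserves the prior and all observations. Hence $\Pi$ restricted to $U^\perp$ is conditionally a uniformly random projection.

For a unit vector $x\in U^\perp$, the variable $x^\top\Pi x$ therefore has a beta law, with mean in $[0.49,0.51]$ and variance at most $1/d$. It lies within $0.1$ of its mean except with probability $100/d$.

Fix $j\ge k+2$, and let $y_\perp$ be the projection of $\hat Y_{j-1}$ on $U^\perp$. Given the earlier noise, $K\|y_\perp\|^2$ is noncentral chi-squared, so it dominates a chi-squared variable with at least $0.998d$ degrees of freedom. By Chebyshev's inequality, $\|y_\perp\|^2\ge d/(2K)$ except with probability $9/d$.

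Now condition on the draft, which is conditionally independent of $\Pi$. Let $x=y_\perp/\|y_\perp\|$. Choose a unit vector $x'\in U^\perp$ orthogonal to $x$ so that the projection of $\beta_j$ on $U^\perp$ lies in $\mathrm{span}(x,x')$. Apply the beta estimate to $x$ and to $(x\pm x')/\sqrt2$. Except with probability $300/d$,

$$t:=x^\top\Pi x\in[0.39,0.61],\qquad|x'^\top\Pi x|\le0.1.$$

The part of $\Pi x$ orthogonal to $x$ and $x'$ then has squared length at least $t-t^2-0.01\ge0.2$. Consequently

$$a_j^2\ge\frac1K\cdot\frac14\cdot0.2\cdot\frac d{2K}\ge50.$$

There are at most $K^2$ pairs of a round and an index. So all rounds are $1$-stale with probability at least $1-309K^2/d\ge0.84$. The advances $\tau-k$ sum to at least $K$. Applying Lemma 10 with $\Pi$ included in $\mathcal H$ gives $0.84K\le2.01\,\mathbb ER$. Hence some fixed $\Pi$ has $\mathbb ER\ge K/3$. ∎

**A rough drift.** For (b) and (c), let $\chi_j:\mathbb R\to[0,M]$ be constant on each interval $[i\epsilon,(i+1)\epsilon)$, with independent uniform values.

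We compare it with an ideal oracle that holds independent uniforms $\zeta_{r,j}$ on $[0,M]$. In call $r$ and at index $j$, the oracle returns $\zeta_{r,j}$ at a new point and repeats its answer at an old point. The two can be coupled to agree unless two distinct queries at one index lie within $\epsilon$. A run has finitely many queries, so this event has vanishing probability as $\epsilon\to0$. By monotone convergence, a lower bound on $\mathbb ER$ for the ideal oracle holds, up to a factor of two, for some fixed realization of $\chi$.

**Proof of Proposition 5(b).** Write $y=(x,z)\in\mathbb R^{d-1}\times\mathbb R$ and take $b_j(y)=(-x,\chi_j(z))$, with $M^2=\mathcal E$. We bound the expected advance of a round with $m$ passes in two ways, conditionally on the past.

*The linear coordinates.* In the first pass, $\Delta_j^{(1)}$ equals $Z_{j-1}/K$ plus a function of earlier noise, for $j>k+1$. A Picard update gives

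$$\Delta_j^{(l+1)}=-K^{-1}\sum_{k<i<j}\Delta_i^{(l)}.$$

Hence, for $j>k+m$, the vector $\Delta_j^{(m)}$ equals $\pm K^{-m}Z_{j-m}$ plus a function of earlier noise. As in (a), $a_j^2\ge K^{-2m}d/2$ except with probability $9/d$.

Put $m_0=\log(d/100)/(2\log K)$. If $m\le m_0$, the round is $m$-stale except with probability $9K/d$. Lemma 10 gives

$$\mathbb E[\tau-k]\le m+1.01+9K(K+1)/d\le3m.$$

*The rough coordinate.* In pass $l$, the last coordinate of $\hat Y_j$ is almost surely a new point for $j\ge k+l$. For $l=1$, this holds because it contains fresh noise. For $l>1$, it contains the previous pass's answer at index $j$, divided by $K$. By induction, that answer is a new uniform, independent of the other summands and of the points queried up to that pass.

In the last pass and for $j>k+m$, the answers are thus new uniforms. The corresponding draft drifts are earlier entries of $\zeta$ or the initial constant. Each answer differs from its draft drift by at least $M/4$ with probability at least $1/2$, independently given the earlier entries. Apply Lemma 10 conditionally on $\zeta$ and then average:

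$$\mathbb P(\tau>k+m+i)\le\Big(\tfrac12+\tfrac12e^{-\mathcal E/(128K)}\Big)^i.$$

So $\mathbb E[\tau-k]\le m+CK/\mathcal E$.

Use the first bound when $m\le m_0$ and the second otherwise. In both cases, $\mathbb E[\tau-k]\le m(3+CK/(\mathcal Em_0))$. Summing over rounds gives $K\le(3+CK/(\mathcal Em_0))\,\mathbb ER$. The claim follows from $m_0\ge c\log d/\log K$. ∎

**Proof of Proposition 5(c).** Use the drift $\chi_j$ with $M=1$ in one coordinate, and zero drift elsewhere. In that coordinate, the reflection is $Z\mapsto-Z$.

All queries are almost surely new, by induction on the round $r$. Indeed, for each fixed value of $\tau$ and each $j\ge\tau$, the formula for $\hat Y_j'$ contains $\zeta_{r,j}/K$. This variable is independent of the other summands and of the points queried through round $r$.

Under sample verification, the noise after $\tau$ plays no part in choosing $\tau$, so it remains standard Gaussian. Given the draft drifts, $a_j\ge1/(4\sqrt K)$ with probability at least $1/2$, independently over $j$. Given $a_j$, step $j$ fails with probability $2\Phi(a_j/2)-1$. Steps therefore fail independently with probability at least $c/\sqrt K$. A round advances at most $\sqrt K/c$ steps in expectation, so $\mathbb ER\ge c\sqrt K$. ∎

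**Proof of Proposition 6.** We use a chain of hidden directions, in the manner of Nemirovski (1994). Let $\delta_j=1$, $Y_0=0$ and $r_0=16\sqrt d$. Draw $\nu_1,\dots,\nu_K$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Set

$$b_j(y)=G_j(y)\nu_j-\mathrm{clip}(y),$$

where $\mathrm{clip}$ is the projection on the ball of radius $2r_0$, $G_1=r_0$, and for $j\ge2$,

$$G_j(y)=\min\big\{r_0,\ 4(\nu_{j-1}^\top y-\|y\|/2)_+\big\}.$$

Each drift is $7$-Lipschitz and bounded by $3r_0$, which gives the stated parameters. Let $\mathcal C_j=\{y:\nu_j^\top y>\|y\|/2\}$.

With probability at least $1-Ke^{-d/2}\ge3/4$, all $\|\xi_j\|\le r_0/8$. On this event, induction gives $Y_j=r_0\nu_j+\xi_j$ and $\nu_j^\top Y_j-\|Y_j\|/2\ge5r_0/16$. In particular, $Y_K\in\mathcal C_K$.

Now run the algorithm with a modified oracle which, in call $r$, replaces $G_j$ by zero for all $j>r$. The queries of call $r$ are then independent of $\nu_{r:K}$, and the output is independent of $\nu_K$. An answer is wrong only if the query lies in $\mathcal C_{j-1}$ with $j-1\ge r$.

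By Hoeffding's inequality, a point independent of $\nu_j$ lies in $\mathcal C_j$ with probability at most $e^{-d/8}$. So the true output lies in $\mathcal C_K$ with probability at most $NKe^{-d/8}\le1/4$. The average total variation distance is at least $1/2$, and some fixed $\nu_{1:K}$ has distance at least this large. ∎
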